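\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bp}{\boldsymbol{\pi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
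\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title[Expansions for Sums with Random Spectral Weights]{Asymptotic Expansions of All Orders for Sums with Random Spectral Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $p\in(0,1)$ and let $W_n=n^{-1}\sum_j\lambda_jX_j$, where the $\lambda_j$ are the eigenvalues of an Erd\H{o}s-R\'enyi-Gilbert graph $\mathcal{G}(n,p)$ and the $X_j$ are non-constant i.i.d.~variables independent of the graph. Ch\'avez and Waldor found the limit law of $W_n$ for symmetric sub-gaussian summands. We prove that if the summands have $2r+2$ moments, then the law of $W_n$ has an expansion in powers of $1/n$ with error $o(n^{-r})$. The expansion holds locally on intervals of any polynomially small length, and it requires no symmetry, Cram\'er or non-lattice condition. A limit law exists if and only if the variance is finite, and the rate of convergence is $1/n$ if and only if the fourth moment is finite. We also obtain expansions conditional on the graph, for both eigenvalues and singular values. The main ingredient is an arithmetic property of the spectrum at all polynomial scales.
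\end{abstract}

\maketitle

\section{Introduction}

The central limit theorem identifies the limit law of a normalized sum of i.i.d.~random variables, and much of the later theory concerns its accuracy. The Berry-Esseen theorem bounds the error by $O(n^{-1/2})$ when the third moment is finite. Edgeworth expansions go further, but they require a smoothness hypothesis such as Cram\'er's condition $\limsup_{t\to\infty}|\E e^{itX}|<1$; see \cite[Ch.~VI]{Petrov}. Some such hypothesis is unavoidable, since a sum of $n$ random signs has atoms of order $n^{-1/2}$.

Our subject is the weighted sum
\[
W_n(\ba)=\frac1n\sum_{j=1}^n a_jX_j,
\]
where $\ba$ is the vector $\bl$ of eigenvalues or the vector $\bs$ of singular values of a random graph. Ch\'avez and Waldor \cite{CW} introduced these sums. For symmetric sub-gaussian $X$ with variance $\sigma^2$ they proved
\begin{equation}\label{eq:CW}
W_n(\bl)\to pX+N_p
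\end{equation}
in distribution, where $N_p$ is an independent centered normal variable with variance $p(1-p)\sigma^2$. They also treated $W_n(\bl)$ for normal $X$, obtained the limit \eqref{eq:CW} for $W_n(\bs)$ when $X$ is centered and sub-gaussian, and proved a law of large numbers for $W_n(\bs)$ when $X$ has non-zero mean and a moment generating function. Their proofs use the method of moments and give no rate. They ask whether the sub-gaussian hypothesis can be relaxed \cite[Problem~8.2]{CW}.

We answer this question and show that \eqref{eq:CW} is the first term of an asymptotic expansion, whose length is limited only by the number of moments of $X$. No smoothness is needed, even though the graph and the summands may both be discrete.

\subsection{Notation and Terminology}

Throughout, $p\in(0,1)$ is fixed and $v=p(1-p)$. The graph $G\sim\mathcal{G}(n,p)$ has $n$ vertices and no loops, and each edge is present independently with probability $p$. Its adjacency matrix $A$ has eigenvalues $\lambda_1\geq\cdots\geq\lambda_n$ and singular values $s_1\geq\cdots\geq s_n$. The Perron-Frobenius theorem gives $s_1=\lambda_1$.

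The variables $X_1,X_2,\ldots$ are independent copies of a non-constant real random variable $X$, and they are independent of $G$. We write $\PP_\Omega$ and $\E_\Omega$ for probability and expectation with $G$ held fixed. When they exist, $\mu$, $\sigma^2$ and $\kappa_k$ denote the mean, variance and cumulants of $X$, and we put $Y=X-\mu$ and $Y_j=X_j-\mu$. Let $g_b$ be the centered normal density with variance $b\sigma^2$. Then
\[
f(x)=\E\, g_v(x-pY)
\]
is the density of $pY+N_p$.

An interval $I$ may be unbounded. Its length is $|I|$, and $|I|_*=\min\{1,|I|\}$. The distance from $y\in\R$ to the nearest integer is $\tn{y}$. An event holds \emph{with overwhelming probability} (w.o.p.) if the probability of its complement decays faster than every power of $n$. Positive constants $c$ and $C$ may depend on $p$, the law of $X$ and other fixed parameters, and $n$ is always sufficiently large.

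\subsection{Statement of Results}

The first theorem is our main result.

\begin{theorem}\label{thm:main}
Let $r\geq0$ be an integer and suppose $\E|X|^{2r+2}<\infty$. There are bounded integrable functions $f_0=f,f_1,\ldots,f_r$, depending only on $p$ and the law of $X$, such that for every $K>0$,
\[
\PP\big(W_n(\bl)\in I\big)=\int_I\Big(f_0+\frac{f_1}{n}+\cdots+\frac{f_r}{n^r}\Big)\,dx+o\big(n^{-r}|I|_*\big)
\]
uniformly over intervals with $|I|\geq n^{-K}$. If $r\geq1$, then
\begin{equation}\label{eq:f1}
f_1=(2p-1)\,\E\big[Yg_v'(\,\cdot-pY)\big]-\frac{p(3-4p)\sigma^2}{2}f''+\frac{pv\kappa_3}{2}f'''+\frac{v^2\kappa_4}{12}f^{(4)}.
\end{equation}
\end{theorem}

The case $r=0$ is a local limit theorem at every polynomial scale, assuming only finite variance. No term of order $n^{-1/2}$ appears when $r\geq 1$, even if $X$ is skewed. The next theorem shows that the moment hypotheses are optimal for $r=0$ and $r=1$.

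\begin{theorem}\label{thm:sharp}
\textup{(a)} If $\E X^2=\infty$ and $\ba\in\{\bl,\bs\}$, then for any constants $c_n$, no subsequence of $W_n(\ba)-c_n$ converges in distribution.

\textup{(b)} Suppose $\E X^2<\infty$, and let $d_n=\sup_x|\PP(W_n(\bl)\leq x)-\PP(pY+N_p\leq x)|$. If $\E X^4<\infty$, then
\[
\lim_{n\to\infty}nd_n=\sup_x\Big|\int_{-\infty}^xf_1(y)\,dy\Big|\in(0,\infty).
\]
If $\E X^4=\infty$, then $nd_n\to\infty$.
\end{theorem}

For singular values, one statement contains both \cite[Thm.~1.3]{CW} and \cite[Thm.~1.4]{CW}. It also gives the fluctuations in the latter.

\begin{theorem}\label{thm:singular}
Suppose $\E X^2<\infty$ and let $K>0$. Uniformly over intervals with $|I|\geq n^{-K}$,
\[
\PP\Big(W_n(\bs)-\frac{8\mu}{3\pi}\sqrt{vn}\in I\Big)=\PP(pX+N_p\in I)+o(|I|_*).
\]
If moreover $\mu=0$ and $\E|X|^3<\infty$, then uniformly over the same intervals,
\[
\PP\big(W_n(\bs)\in I\big)=\int_I\Big(f-\frac{32\kappa_3v^{3/2}}{45\pi\sqrt n}f'''\Big)\,dx+o\big(n^{-1/2}|I|_*\big).
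\]
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:singular} come from an expansion that holds for an individual graph. For $\ba\in\{\bl,\bs\}$, put
\[
\alpha=\frac{\lambda_1}{n},\qquad b_k=\sum_{j=2}^n\Big(\frac{a_j}{n}\Big)^k.
\]
If $\E|X|^{r+2}<\infty$, define polynomials $P_m$ and, when $b_2>0$, a function $\psi_r$ by
\[
\exp\Big(\sum_{k=3}^{r+2}\frac{\kappa_kb_k}{k!}z^ku^{k-2}\Big)=\sum_{m\geq0}P_m(z)u^m,\qquad
\psi_r(x)=\sum_{m=0}^rP_m(-\partial_x)\,\E_\Omega\, g_{b_2}(x-\alpha Y).
\]

\begin{theorem}\label{thm:quenched}
Let $r\geq0$ be an integer, suppose $\E|X|^{r+2}<\infty$, and let $\ba\in\{\bl,\bs\}$. For every $K>0$ there is a deterministic sequence $\varepsilon_n\to0$ such that, w.o.p., all intervals with $|I|\geq n^{-K}$ satisfy
\[
\Big|\PP_\Omega\Big(\frac1n\sum_{j=1}^na_jY_j\in I\Big)-\int_I\psi_r\,dx\Big|\leq\varepsilon_nn^{-r/2}|I|_*.
\]
\end{theorem}

The following property of the spectrum takes the place of Cram\'er's condition.

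\begin{theorem}\label{thm:arith}
Fix $K,\delta,c_0>0$. With overwhelming probability,
\[
\sum_{j=2}^n\tn{\tau\lambda_j}^2\geq n^{1-\delta}\qquad\text{for all real $\tau$ with } c_0n^{-1/2}\leq|\tau|\leq n^K.
\]
\end{theorem}

We know of no earlier improvement of the theorems in \cite{CW}. The closest quantitative work is that of Klartag and Sodin \cite{KS}. They obtained the rate $O(1/n)$ in the central limit theorem, under a fourth moment, for most weight vectors on the sphere and for weights satisfying an arithmetic condition. Bobkov \cite{Bobkov} added an Edgeworth correction for spherical weights, and Angst and Poly \cite{AP} proved Edgeworth expansions under a weakened Cram\'er condition. We take from \cite{KS}, which follows Rudelson and Vershynin \cite{RV}, the device of bounding a characteristic function by distances to the integers.

Weak convergence under finite variance can be deduced from Lindeberg's theorem. The difficulty in our results lies in Theorem \ref{thm:arith}. Bulk eigenvalues are about $n^{-1/2}$ apart, so the rigidity theorem of Erd\H{o}s, Yau and Yin \cite{EYY} handles $|\tau|\leq n^{1/2-\epsilon}$. It does not exclude a spectrum lying on a much finer lattice. To exclude this, we resample $k$ sparse blocks in one row of $A$ and take $k$-th differences of the eigenvalues. We tune the blocks so that these differences are smaller than the mesh of the lattice, but not much smaller. This is a form of Weyl differencing. The Cauchy-Schwarz step is the one behind the Gowers norms \cite{Gowers} and the decoupling arguments of \cite{CTV,SS}. The additional ingredient is a lower bound for derivatives of eigenvalues of every fixed order.

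\subsection{Examples}

\begin{example}
Let $X$ be a Rademacher variable and $p=1/2$. Then $f$ is the equal mixture of the normal densities with means $\pm1/2$ and variance $1/4$, and $f_1=-\frac14f''-\frac1{96}f^{(4)}$. Theorem \ref{thm:main} applies for every $r$. Theorem \ref{thm:quenched} shows that for each $K$, w.o.p.~no real number is attained by more than $n^{-K}2^n$ of the $2^n$ sums $\sum_j\pm\lambda_j$.
\end{example}

\begin{example}
Let $X$ be normal. Given $G$, the variable $W_n(\bl)$ is centered normal with variance $\sigma^2n^{-2}\tr A^2$, and this variance has mean $p\sigma^2(1-1/n)$. Accordingly, \eqref{eq:f1} reduces to $f_1=-\frac12p\sigma^2f''$.
\end{example}

\subsection{Outline of the Paper}

Section \ref{sec:pre} collects the facts we need about random matrices. Section \ref{sec:lemma} estimates the derivatives of an eigenvalue with respect to one row, and Section \ref{sec:arith} uses these estimates to prove Theorem \ref{thm:arith}. Sections \ref{sec:quenched} and \ref{sec:main} prove Theorems \ref{thm:quenched} and \ref{thm:main}, respectively. Section \ref{sec:rest} proves Theorems \ref{thm:sharp} and \ref{thm:singular}, and Section \ref{sec:closing} lists open questions.

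\section{Random Matrix Prerequisites}\label{sec:pre}

Put $L=\exp(\sqrt{\log n})$. This exceeds $(\log n)^{C\log\log n}$ for each fixed $C$, yet $L=n^{o(1)}$. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_{\HS}$ for the Hilbert-Schmidt norm, and $\one$ and $J$ for the all-ones vector and matrix.

\subsection{Concentration}

Besides the inequalities of Hoeffding, Bernstein and McDiarmid \cite{BLM}, we use Talagrand's inequality \cite[Thm.~2.1.13]{Tao}. Suppose $\by$ has independent coordinates in $[-1,1]$ and $\Phi$ is convex and $1$-Lipschitz. Then
\begin{equation}\label{eq:tal}
\PP\big(|\Phi(\by)-\E\Phi(\by)|\geq t\big)\leq Ce^{-ct^2}
\end{equation}
with absolute constants. In particular, $\Phi(\by)$ has bounded variance. If every coordinate has variance at least $\varsigma^2$ and $M$ is a fixed matrix, then $\E\norm{M\by}^2\geq\varsigma^2\norm{M}_{\HS}^2$, whatever the mean of $\by$. Hence
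\begin{equation}\label{eq:lower}
\norm{M\by}\geq\varsigma\norm{M}_{\HS}-L\norm{M}\qquad\text{w.o.p.}
\end{equation}

\subsection{Rigidity of the Spectrum}

Let $f_{\mathrm{sc}}(x)=\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. Define $\gamma_j\in[-2,2]$ by $\int_{\gamma_j}^2f_{\mathrm{sc}}=(j-1)/n$, and put $\hat\jmath=\min\{j,n+1-j\}$. Note that $\gamma_{n+2-j}=-\gamma_j$ for $j\geq2$, and that $\gamma_{j-1}-\gamma_j\leq Cn^{-2/3}\hat\jmath^{-1/3}$.

We use the following case of \cite[Thm.~2.2]{EYY}. Let $H$ be a real symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with variances $\sigma_{ij}^2\leq C/n$ and with $|H_{ij}|\leq C\sigma_{ij}$. Suppose the matrix $(\sigma_{ij}^2)$ is stochastic, has $1$ as a simple eigenvalue, and has its other eigenvalues in $[-1/2,1/2]$. Then w.o.p.~the $j$-th largest eigenvalue of $H$ lies within $(\log n)^{C\log\log n}n^{-2/3}\hat\jmath^{-1/3}$ of $\gamma_j$ for every $j$.

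Call a graph of order $n$ \emph{rigid} if
\begin{equation}\label{eq:rigid}
\norm{A-pJ}\leq2\sqrt n\quad\text{and}\quad|\lambda_j+p-\sqrt{vn}\,\gamma_j|\leq Ln^{-1/6}\hat\jmath^{-1/3}\quad(2\leq j\leq n).
\end{equation}

\begin{lemma}\label{lem:rigid}
The graph $G$ is rigid w.o.p.
\end{lemma}

\begin{proof}
Let $A_0=A+p\,\mathrm{Id}-pJ$. The theorem just quoted applies to $A_0/\sqrt{v(n-1)}$, whose variance matrix has eigenvalues $1$ and $-1/(n-1)$. Since $v\leq1/4$, the norm bound follows. Since $pJ$ is positive semidefinite of rank one, $\lambda_j(A_0)\leq\lambda_j+p\leq\lambda_{j-1}(A_0)$ for $j\geq2$. This gives the second bound.
\end{proof}

Estimates for rigid graphs will always be uniform over such graphs. By \eqref{eq:rigid} and Weyl's inequality, a rigid graph satisfies
\begin{equation}\label{eq:size}
|\lambda_1-pn|\leq2\sqrt n,\qquad\max_{j\geq2}|\lambda_j|\leq2\sqrt n,\qquad\sum_{j\geq2}|\lambda_j|^k\sim m_kv^{k/2}n^{1+k/2},
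\end{equation}
where $m_k=\int|x|^kf_{\mathrm{sc}}$. We have $m_1=8/(3\pi)$, $m_2=1$, $m_3=64/(15\pi)$ and $m_4=2$. In particular, for either choice of $\ba$,
\begin{equation}\label{eq:bk}
\alpha\to p,\qquad b_2\to v,\qquad |b_k|\leq Cn^{1-k/2}.
\end{equation}
The density $f_{\mathrm{sc}}$ is bounded, and it is bounded below away from $\pm2$. Thus for $j\in[n/5,4n/5]$,
\begin{equation}\label{eq:spacing}
c|j-l|-CL\leq\sqrt n\,|\lambda_j-\lambda_l|\leq C(|j-l|+L).
\end{equation}
Here the lower bound holds for all $l\geq2$, and we use the upper bound only for $l\in[n/5,4n/5]$.

\subsection{Delocalization of Eigenvectors}

Write
\begin{equation}\label{eq:block}
A=\begin{pmatrix}0&\bx^T\\ \bx&B\end{pmatrix}.
\end{equation}
The matrix $B$ is the adjacency matrix of a graph from $\mathcal{G}(n-1,p)$, and it is independent of $\bx$. Its eigenvalues $\beta_1\geq\cdots\geq\beta_{n-1}$ satisfy $\lambda_l\geq\beta_l\geq\lambda_{l+1}$. A weak form of delocalization is enough for us. Its proof is a standard argument from \cite{ESY,TV}.

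\begin{lemma}\label{lem:deloc}
W.o.p.~every unit eigenvector $u$ of $A$ satisfies $\norm{u}_\infty\leq n^{-1/7}$, and $|\langle u,\one\rangle|\leq C$ unless $u$ belongs to $\lambda_1$.
\end{lemma}

\begin{proof}
Suppose $G$ is rigid and $u=(u(1),u')$ belongs to $\lambda_j$. By symmetry and a union bound, it suffices to estimate $u(1)$. If $j=1$, then $|u(1)|=|\langle\bx,u'\rangle|/\lambda_1\leq Cn^{-1/2}$.

If $j\geq2$, choose $\lceil L^3\rceil$ indices $l\in[2,n-1]$ with $|l-j|\leq2L^3$. Let $\Pi$ be the projection onto the corresponding vectors in an orthonormal eigenbasis of $B$. Interlacing and \eqref{eq:rigid} give $|\lambda_j-\beta_l|\leq CL^3n^{-1/6}$ for these indices. Since $(\lambda_j-B)u'=u(1)\bx$, we obtain $|u(1)|\,\norm{\Pi\bx}\leq CL^3n^{-1/6}$. By \eqref{eq:lower}, applied conditionally on $B$, we have $\norm{\Pi\bx}\geq1$ w.o.p. This proves the first claim. The second follows from
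\[
|(pn-\lambda_j)\langle u,\one\rangle|=|\langle u,(pJ-A)\one\rangle|\leq2n.\qedhere
\]
\end{proof}

\section{A Computational Lemma for the Derivatives of an Eigenvalue}\label{sec:lemma}

Fix an integer $k\geq2$. In this section and the next, $y\preceq y'$ and $y'\succeq y$ mean that $y\leq L^Cy'$ for a constant $C$ depending only on $p$ and $k$.

Let $B$ be the adjacency matrix of a rigid graph of order $n-1$, and put $\nu_l=\sqrt n\,\beta_l$. Then $\nu_1\geq cn^{3/2}$ and $|\nu_l|\leq2n$ for $l\geq2$. By \eqref{eq:spacing}, the gaps $\nu_j-\nu_{j+1}$ with $j\in[n/4,3n/4]$ are each at most $CL$, and their sum is at least $cn$. Hence for a small constant $c_1>0$ the set
\[
\cJ_0=\{j\in[n/4,3n/4]:\nu_j-\nu_{j+1}\geq c_1\}
\]
has at least $cn/L$ elements. We write $e_l$ for the coordinate vectors.

\begin{lemma}\label{lem:deriv}
Let $j\in\cJ_0$. Suppose $\xi\in\R^{n-1}$ satisfies
\[
|\xi_1|\leq\sqrt n,\qquad\max_{l\geq2}|\xi_l|\leq2L,\qquad\min_{|l-j|\leq k}|\xi_l|\geq1/L.
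\]
There are $\rho\succeq1$ and a holomorphic function $w_j$ on $\{\zeta\in\mathbb{C}^{n-1}:\norm{\zeta-\xi}_\infty<\rho\}$ with the following properties.

\textup{(a)} For real $\zeta$, the number $w_j(\zeta)/\sqrt n$ is the $(j+1)$-st largest eigenvalue of
\[
\begin{pmatrix}0&\zeta^T\\ \zeta&\operatorname{diag}(\beta_1,\ldots,\beta_{n-1})\end{pmatrix}.
\]

\textup{(b)} If $\norm{\zeta-\xi}_\infty\leq\rho/2$ and $0\leq m\leq k$, then for all $l$ and all vectors $\eta_1,\ldots,\eta_m$,
\[
\big|D^{m+1}w_j(\zeta)[e_l,\eta_1,\ldots,\eta_m]\big|\preceq\frac{\norm{\eta_1}_\infty\cdots\norm{\eta_m}_\infty}{1+|l-j|}.
\]

\textup{(c)} There are real vectors $z_{j,1},\ldots,z_{j,k}$ with $\norm{z_{j,i}}\preceq1$ and
\[
\big|D^kw_j(\xi)[z_{j,1},\ldots,z_{j,k}]\big|\succeq1.
\]
\end{lemma}

\begin{proof}
Define
\[
S(w,\zeta)=\frac wn-\sum_{l=1}^{n-1}\frac{\zeta_l^2}{w-\nu_l}.
\]
For real $\zeta$, the Schur complement formula shows that a zero of $S(\cdot,\zeta)$ in $(\nu_{j+1},\nu_j)$ is $\sqrt n$ times an eigenvalue of the matrix in (a). By interlacing, this eigenvalue is the $(j+1)$-st. The function $S(\cdot,\xi)$ increases from $-\infty$ to $\infty$ on that interval, so it has a unique zero $w_*$ there.

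We first show that
\begin{equation}\label{eq:poles}
|w_*-\nu_l|\succeq1+|l-j|\quad(l\geq2),\qquad|w_*-\nu_1|\geq cn^{3/2}.
\end{equation}
The second bound is immediate. The equation for $w_*$ reads
\[
\frac{w_*}{n}+\sum_{l\leq j}\frac{\xi_l^2}{\nu_l-w_*}=\sum_{l>j}\frac{\xi_l^2}{w_*-\nu_l},
\]
where $|w_*/n|\leq2$ and both sums have non-negative terms. Suppose $w_*$ lies in the upper half of the gap. For $l>j$, \eqref{eq:spacing} gives
\[
w_*-\nu_l\geq\tfrac12\max\{c_1,\,c|l-j|-CL\}\succeq1+|l-j|,
\]
so the sum on the right is $\preceq1$. If $w_*$ lies in the lower half, the same argument bounds the sum on the left, in which the term $l=1$ is $O(n^{-1/2})$. In either case both sums are $\preceq1$. Their terms with $l=j$ and $l=j+1$ show that $\nu_j-w_*\succeq1$ and $w_*-\nu_{j+1}\succeq1$. Together with \eqref{eq:spacing}, this proves \eqref{eq:poles}.

Let $d=\min\{1,\min_l|w_*-\nu_l|\}\succeq1$. For complex $w$ and $\zeta$ with $|w-w_*|\leq d/2$ and $\norm{\zeta-\xi}_\infty\leq1$, we get from \eqref{eq:poles} that
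\begin{equation}\label{eq:Sbounds}
|S(w,\zeta)|\preceq1,\qquad|\partial_{\zeta_l}S(w,\zeta)|\preceq\frac1{1+|l-j|}\quad(1\leq l\leq n-1).
\end{equation}
Put $S_*=\partial_wS(w_*,\xi)$. Cauchy's estimate gives $S_*\preceq1$, while $S_*\geq\xi_j^2/(\nu_j-\nu_{j+1})^2\succeq1$. For $|w-w_*|\leq d/4$, \eqref{eq:Sbounds} and Cauchy's estimate also give
\[
|\partial_wS(w,\zeta)-S_*|\preceq|w-w_*|+\norm{\zeta-\xi}_\infty,\qquad|S(w_*,\zeta)|\preceq\norm{\zeta-\xi}_\infty.
\]
We can therefore choose $1\preceq\rho\leq\rho'\leq d/4$ so that
\[
|\partial_wS(w,\zeta)-S_*|\leq S_*/2,\qquad|S(w_*,\zeta)|<S_*\rho'/2
\]
whenever $|w-w_*|\leq\rho'$ and $\norm{\zeta-\xi}_\infty<\rho$. Compare $S(w,\zeta)$ with $S_*(w-w_*)$ on the circle $|w-w_*|=\rho'$. By Rouch\'e's theorem, $S(\cdot,\zeta)$ has exactly one zero $w_j(\zeta)$ inside this circle. The zero is holomorphic in $\zeta$, and by uniqueness it is real for real $\zeta$. This proves (a).

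Implicit differentiation gives $|\partial_{\zeta_l}w_j|\leq2|\partial_{\zeta_l}S|/S_*\preceq(1+|l-j|)^{-1}$. Part (b) follows by applying Cauchy's estimate to $(t_1,\ldots,t_m)\mapsto\partial_{\zeta_l}w_j(\zeta+\sum_it_i\eta_i)$.

For (c), put $\tilde e_l=-(w_*-\nu_l)e_l/(2\xi_l)$ for $|l-j|\leq k$, and define
\[
z_{j,1}=\tilde e_j,\qquad z_{j,i}=\tilde e_{j+1-i}-\tilde e_{j+i}\quad(2\leq i\leq k).
\]
These vectors have norm $\preceq1$ and disjoint supports. Hence
\[
S_t(w):=S\Big(w,\xi+\sum_it_iz_{j,i}\Big)=S_0(w)+\sum_{i=1}^k\big(t_ih_i(w)+t_i^2\tilde h_i(w)\big),
\]
where the $\tilde h_i$ do not depend on $t$, and
\[
h_1(w)=\frac{w_*-\nu_j}{w-\nu_j},\qquad h_i(w)=\frac{w_*-\nu_{j+1-i}}{w-\nu_{j+1-i}}-\frac{w_*-\nu_{j+i}}{w-\nu_{j+i}}\quad(i\geq2).
\]
We have $h_1(w_*)=1$. For $i\geq2$, we have $h_i(w_*)=0$ and
\[
h_i'(w_*)=\frac1{\nu_{j+1-i}-w_*}+\frac1{w_*-\nu_{j+i}}\succeq1.
\]
For small $t$, the argument principle and integration by parts give
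\[
w_j\Big(\xi+\sum_it_iz_{j,i}\Big)-w_*=-\frac1{2\pi\mathrm{i}}\oint_{|w-w_*|=\rho'}\log\frac{S_t(w)}{S_0(w)}\,dw.
\]
The coefficient of $t_1\cdots t_k$ in the logarithm is $(-1)^{k-1}(k-1)!\,h_1\cdots h_k/S_0^k$. This function has a simple pole at $w_*$ and no other pole in the disc. Therefore
\[
D^kw_j(\xi)[z_{j,1},\ldots,z_{j,k}]=(-1)^k(k-1)!\,\frac{h_2'(w_*)\cdots h_k'(w_*)}{S_*^k},
\]
which proves (c).
\end{proof}

\section{Arithmetic of Erd\H{o}s-R\'enyi-Gilbert Spectra}\label{sec:arith}

\subsection{A Single Large Frequency}

\begin{proposition}\label{prop:single}
Fix $K>0$ and $0<\epsilon<1/10$. For each $\theta\in[n^{-\epsilon},n^K]$, w.o.p.
\[
\sum_{j=2}^n\tn{\theta\sqrt n\,\lambda_j}^2>n^{1-5\epsilon}.
\]
The bound on the exceptional probability is uniform in $\theta$.
\end{proposition}

\begin{proof}
Let $k=\lceil8(K+1)\rceil$ and define $q$ by $\theta q^{k/2}=n^{-2\epsilon}$. Then
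\begin{equation}\label{eq:q}
n^{-1/4}\leq q\leq n^{-2\epsilon/k}.
\end{equation}
Condition on the matrix $B$ in \eqref{eq:block}. We may assume that its graph is rigid and satisfies the conclusions of Lemma \ref{lem:deloc}. Let $U$ be an orthogonal matrix whose columns $u_l$ are eigenvectors for the $\beta_l$. Regard the eigenvalues of $A$ as functions $\lambda_j(\bx)$ of the row, and let $\mathcal{B}\subset\{0,1\}^{n-1}$ be the set of rows for which the claimed inequality fails. All estimates below are uniform in $B$ and $\theta$.

\medskip\noindent\emph{Step 1: good rows.} Put $\xi=U^T\bx$ and
\[
\cJ=\Big\{j\in\cJ_0:\min_{|l-j|\leq k}|\xi_l|\geq1/L\Big\}.
\]
Call $\bx$ \emph{good} if $\norm{U^T(\bx-p\one)}_\infty\leq L$ and $|\cJ|\geq n/L^3$. The first condition and Lemma \ref{lem:deloc} give $|\xi_l|\leq2L$ for $l\geq2$, and always $|\xi_1|\leq\sqrt n$. So for good $\bx$, Lemma \ref{lem:deriv} applies to every $j\in\cJ$.

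We claim that $\bx$ is good w.o.p. The first condition follows from Hoeffding's inequality. Each $\xi_l$ has variance $v$, so the Berry-Esseen theorem and delocalization give $\PP(|\xi_l|\leq y)\leq Cy+Cn^{-1/7}$. Choose a constant $c_2>0$ so that this is at most $1/(4k+2)$ for $y=c_2$. Then
\[
\Sigma(\bx)=\sum_{j\in\cJ_0}\min_{|l-j|\leq k}|\xi_l|
\]
has mean at least $c_2|\cJ_0|/2$. The minimum of $2k+1$ numbers equals their sum minus the largest sum of $2k$ of them. Hence $\Sigma$ is a difference of two convex functions of $\bx$, each with Lipschitz constant at most $(2k+1)\sqrt n$. By \eqref{eq:tal}, $\Sigma\geq c_2|\cJ_0|/3$ w.o.p. On the other hand, the first condition gives $\Sigma\leq2L|\cJ|+|\cJ_0|/L$. Thus $|\cJ|\geq cn/L^2$ w.o.p., which proves the claim.

\medskip\noindent\emph{Step 2: a random cube.} Let $\bx'$ be an independent copy of $\bx$. Independently give each coordinate a label in $\{0,1,\ldots,k\}$, where each non-zero label has probability $q$. Let $\Gamma_i$ be the set of coordinates labeled $i$. Let $\by_i$ equal $\bx'-\bx$ on $\Gamma_i$ and zero elsewhere. For $\omega\in\{0,1\}^k$, put $\bx_\omega=\bx+\sum_i\omega_i\by_i$. Then
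\begin{equation}\label{eq:box}
\PP(\bx\in\mathcal{B})^{2^k}\leq\PP(\bx_\omega\in\mathcal{B}\text{ for all }\omega).
\end{equation}
To see this, condition on the labels and on the restriction of $\bx$ to $\Gamma_0$. Apply the Cauchy-Schwarz inequality once in each of the independent blocks $\Gamma_1,\ldots,\Gamma_k$, and then remove the conditioning by Jensen's inequality.

It now suffices to show that, given a good $\bx$, w.o.p.~some $\bx_\omega$ lies outside $\mathcal{B}$. Fix a good $\bx$ and put $\eta_i=U^T\by_i$. The coordinates of $\by_i$ are independent, with variances at most $q$, and $\E\by_i=q(p\one-\bx)$. Thus each coordinate of $\eta_i$ has mean at most $qL$ in modulus and variance at most $q$. It is a sum of independent terms bounded by $\norm{u_l}_\infty\leq\sqrt q$. Bernstein's inequality shows that w.o.p.
\begin{equation}\label{eq:eta}
\norm{\eta_i}_\infty\leq2L\sqrt q,\qquad|\Gamma_i|\leq2qn\qquad(1\leq i\leq k).
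\end{equation}

\medskip\noindent\emph{Step 3: the derivatives along the cube are large.} Let $T_j=D^kw_j(\xi)$, which is a real symmetric $k$-linear form. For $0\leq i\leq k$, define $V_i\in\R^{\cJ}$ by
\[
V_i(j)=T_j[\eta_1,\ldots,\eta_i,z_{j,i+1},\ldots,z_{j,k}].
\]
We prove by induction on $i$ that w.o.p.
\begin{equation}\label{eq:Vi}
\norm{V_i}\succeq\sqrt{nq^i}.
\end{equation}
The case $i=0$ follows from Lemma \ref{lem:deriv}(c) and $|\cJ|\succeq n$.

Let $i\geq1$. Condition on $\Gamma_1,\ldots,\Gamma_{i-1}$ and on the restriction of $\bx'$ to their union $\Gamma$. Assume that \eqref{eq:eta} and \eqref{eq:Vi} hold for the indices below $i$. The matrix
\[
M_{jl}=T_j[\eta_1,\ldots,\eta_{i-1},e_l,z_{j,i+1},\ldots,z_{j,k}]\qquad(j\in\cJ,\ 1\leq l\leq n-1)
\]
is now fixed, and $V_i=MU^T\by_i$. Lemma \ref{lem:deriv}(b) gives $|M_{jl}|\preceq q^{(i-1)/2}/(1+|l-j|)$. Bounding the row and column sums yields $\norm{M}\preceq q^{(i-1)/2}$. Also $V_{i-1}(j)=\sum_lM_{jl}z_{j,i}(l)$, so the Cauchy-Schwarz inequality gives
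\begin{equation}\label{eq:HS}
\norm{M}_{\HS}\succeq\norm{V_{i-1}}\succeq\sqrt{nq^{i-1}}\succeq\sqrt n\,\norm{M}.
\end{equation}
Let $M'$ be $MU^T$ with the columns indexed by $\Gamma$ deleted. Then $\norm{M'}\leq\norm{M}$. By \eqref{eq:HS} and the upper bound in \eqref{eq:q},
\[
\norm{M'}_{\HS}^2\geq\norm{M}_{\HS}^2-2kqn\norm{M}^2\geq\tfrac12\norm{M}_{\HS}^2.
\]
The vector $\by_i$ vanishes on $\Gamma$, and its other coordinates are conditionally independent. Each of them takes the value $0$ and one value in $\{-1,1\}$, the latter with probability between $vq$ and $2q$. Their variances are therefore at least $vq/2$. By \eqref{eq:lower}, w.o.p.
\[
\norm{V_i}\geq c\sqrt q\,\norm{M}_{\HS}-L\norm{M}.
\]
Since $\sqrt{qn}\geq n^{3/8}$, \eqref{eq:HS} shows that the last term is negligible. This proves \eqref{eq:Vi}.

\medskip\noindent\emph{Step 4: differencing.} Suppose that \eqref{eq:eta} holds and that \eqref{eq:Vi} holds for $i=k$. By \eqref{eq:q}, all points $\xi+\sum_it_i\eta_i$ with $t\in[0,1]^k$ lie within $\rho/2$ of $\xi$ in the supremum norm. For $j\in\cJ$, Lemma \ref{lem:deriv}(a) gives
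\begin{align*}
\Delta_j&:=\sqrt n\sum_\omega(-1)^{k-\omega_1-\cdots-\omega_k}\lambda_{j+1}(\bx_\omega)\\
&=\int_{[0,1]^k}D^kw_j\Big(\xi+\sum_it_i\eta_i\Big)[\eta_1,\ldots,\eta_k]\,dt.
\end{align*}
Summing Lemma \ref{lem:deriv}(b) over $l$, we find $|\Delta_j|\preceq q^{k/2}$ and $|\Delta_j-V_k(j)|\preceq q^{(k+1)/2}$. The second bound, \eqref{eq:q} and \eqref{eq:Vi} imply $\sum_j\Delta_j^2\succeq nq^k$. The first bound gives $|\theta\Delta_j|\preceq n^{-2\epsilon}$, so $\tn{\theta\Delta_j}=|\theta\Delta_j|$. Consequently,
\[
\sum_{j\in\cJ}\tn{\theta\Delta_j}^2\succeq n\theta^2q^k=n^{1-4\epsilon}.
\]
If every $\bx_\omega$ belonged to $\mathcal{B}$, the triangle inequality would bound this sum by $4^kn^{1-5\epsilon}$. This is impossible for large $n$. Hence the right side of \eqref{eq:box} decays faster than every power of $n$. Since $k$ is fixed, so does $\PP(\bx\in\mathcal{B})$.
\end{proof}

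\subsection{Proof of Theorem \ref{thm:arith}}

Let $\epsilon=\min\{\delta,1/2\}/6$. We may assume $\tau>0$. The function $\tau\mapsto\sum_{j\geq2}\tn{\tau\lambda_j}^2$ is $n^2$-Lipschitz. Proposition \ref{prop:single} and a union bound over a grid of mesh $n^{-2}$ therefore handle all $\tau\in[n^{1/2-\epsilon},n^K]$.

Now suppose $c_0n^{-1/2}\leq\tau\leq n^{1/2-\epsilon}$ and $G$ is rigid. For a small constant $c_3>0$, the integer $h=\lceil c_3\sqrt n/\tau\rceil$ lies in $[c_3n^\epsilon,n/4]$. For $j\in[n/4,n/2]$, \eqref{eq:spacing} gives
\[
cc_3\leq\tau(\lambda_j-\lambda_{j+h})\leq Cc_3,
\]
with $c$ and $C$ independent of $c_3$. Take $c_3$ so small that $Cc_3\leq1/2$. Then $\tn{\tau\lambda_j}+\tn{\tau\lambda_{j+h}}\geq cc_3$. Squaring and summing over $j$ gives a lower bound of order $n$. \qed

\section{Proof of Theorem \ref{thm:quenched}}\label{sec:quenched}

We follow the classical Fourier argument \cite[Ch.~VI]{Petrov}, with Theorem \ref{thm:arith} controlling the large frequencies. Let $\varphi$ be the characteristic function of $Y$, and put $T=n^{K+r+1}$. Fix a rigid graph and define
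\[
R=\frac1n\sum_{j=2}^na_jY_j,\qquad\psi^\circ=\sum_{m=0}^rP_m(-\partial_x)g_{b_2}.
\]
Their Fourier transforms are
\[
\widehat R(t)=\prod_{j\geq2}\varphi(ta_j/n),\qquad\widehat{\psi^\circ}(t)=e^{-\sigma^2b_2t^2/2}\sum_{m=0}^rP_m(it).
\]
It suffices to compare the law of $R$ with $\psi^\circ$. Indeed, the desired bound is uniform under translations of $I$, so it survives convolution with the law of $\alpha Y_1$.

\subsection{Small Frequencies}

There is a non-decreasing function $\chi$, with $\chi(y)\to0$ as $y\downarrow0$, such that for small $|y|$,
\[
\Big|\log\varphi(y)-\sum_{k=2}^{r+2}\frac{\kappa_k(iy)^k}{k!}\Big|\leq|y|^{r+2}\chi(|y|).
\]
Put $Q(u)=\sum_{k=3}^{r+2}\kappa_kb_k(it)^ku^{k-2}/k!$. For a small constant $c_4>0$ and $|t|\leq c_4\sqrt n$, \eqref{eq:size} gives
\[
\widehat R(t)=\exp\big(-\sigma^2b_2t^2/2+Q(1)+Q_*\big),\qquad|Q_*|\leq Cn^{-r/2}|t|^{r+2}\chi(2|t|/\sqrt n).
\]
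For $u\in[0,1]$, \eqref{eq:bk} gives $|Q^{(m)}(u)|\leq Ct^2(|t|/\sqrt n)^m$ for $m\geq 1$. It also gives $|Q(u)|+|Q_*|\leq\sigma^2b_2t^2/4$ if $c_4$ is small enough. Taylor's theorem in $u$ now yields
\[
\Big|e^{Q(1)}-\sum_{m=0}^rP_m(it)\Big|\leq Cn^{-(r+1)/2}\big(|t|^{r+3}+|t|^{3r+3}\big)e^{\sigma^2b_2t^2/4}.
\]
Since $|e^{Q_*}-1|\leq|Q_*|e^{|Q_*|}$, we conclude that for $|t|\leq c_4\sqrt n$,
\begin{equation}\label{eq:small}
|\widehat R(t)-\widehat{\psi^\circ}(t)|\leq Cn^{-r/2}\big(\chi(2|t|/\sqrt n)+n^{-1/2}\big)t^2e^{-ct^2}.
\end{equation}

\subsection{Large Frequencies}

Let $\widetilde X=X_1-X_2$. As in \cite[Lem.~5.1]{KS}, the inequality $\cos(2\pi y)\leq1-8\tn{y}^2$ and the identity $|\varphi(y)|^2=\E\cos(y\widetilde X)$ give
\[
|\widehat R(t)|\leq\exp\Big(-4\,\E_\Omega\sum_{j=2}^n\Big\|\frac{t\widetilde X}{2\pi n}\lambda_j\Big\|_{\mathbb{T}}^2\Big).
\]
This holds for both choices of $\ba$, because $s_2,\ldots,s_n$ is a rearrangement of $|\lambda_2|,\ldots,|\lambda_n|$. Since $X$ is not constant, there is a constant $C_1$ with $\PP(C_1^{-1}\leq|\widetilde X|\leq C_1)>0$. Apply Theorem \ref{thm:arith} with $\delta=1/2$, $c_0=c_4/(2\pi C_1)$ and exponent $K+r+1$. It shows that w.o.p.
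\[
|\widehat R(t)|\leq e^{-c\sqrt n}\qquad\text{for all }c_4\sqrt n\leq|t|\leq T.
\]
The same bound holds for $\widehat{\psi^\circ}$. Combining this with \eqref{eq:small} and dominated convergence, we obtain a deterministic sequence $\varepsilon_n'\to0$ such that w.o.p.
\begin{equation}\label{eq:integral}
\int_{-T}^T|\widehat R(t)-\widehat{\psi^\circ}(t)|\Big(1+\frac1{|t|}\Big)\,dt\leq\varepsilon_n'n^{-r/2}.
\end{equation}

\subsection{Smoothing}

Assume \eqref{eq:integral}, and let $\Phi(x)=\PP_\Omega(R\leq x)-\int_{-\infty}^x\psi^\circ$. Let $Z$ have density proportional to $(\sin(x/4)/x)^4$. Then $\E|Z|<\infty$, and the characteristic function of $Z$ vanishes outside $[-1,1]$. Put $\Phi_T(x)=\E\,\Phi(x-Z/T)$. Fourier inversion and \eqref{eq:integral} give $\norm{\Phi_T}_\infty+\norm{\Phi_T'}_\infty\leq C\varepsilon_n'n^{-r/2}$. Hence the increment of $\Phi_T$ over $I$ is at most $C\varepsilon_n'n^{-r/2}|I|_*$ in modulus.

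Esseen's concentration inequality \cite[Ch.~III]{Petrov} and \eqref{eq:integral} give
\[
\sup_x\PP_\Omega(x\leq R\leq x+1/T)\leq\frac CT\int_{-T}^T|\widehat R(t)|\,dt\leq\frac CT.
\]
Since $\psi^\circ$ is bounded, $|\Phi(x)-\Phi(x-y)|\leq C(|y|+1/T)$. Therefore $\norm{\Phi-\Phi_T}_\infty\leq C/T$. Atoms at the endpoints of $I$ also have mass at most $C/T$. Finally, $1/T\leq n^{-r-1}|I|_*$ when $|I|\geq n^{-K}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Take $\ba=\bl$. Since $\tr A=0$, we have $W_n(\bl)=n^{-1}\sum_j\lambda_jY_j$. Let $\E'$ denote expectation over $G$ restricted to the event that $G$ is rigid. Let $\cE=L^1(\R)\cap L^\infty(\R)$, normed by the larger of the two norms, so that $|\int_Ih|\leq\norm{h}_{\cE}|I|_*$. The exceptional events in Lemma \ref{lem:rigid} and Theorem \ref{thm:quenched} have probability $o(n^{-r-K})$. Thus Theorem \ref{thm:quenched}, with $2r$ in place of $r$, gives
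\begin{equation}\label{eq:avg}
\PP\big(W_n(\bl)\in I\big)=\int_I\E'\psi_{2r}\,dx+o\big(n^{-r}|I|_*\big).
\end{equation}
It remains to expand $\E'\psi_{2r}$ in $\cE$.

\subsection{Power Sums}

Put $\pi_k=n^{-k}\tr A^k=\alpha^k+b_k$. Let $N=2r+4$, and define
\[
\bp=(\pi_2,\ldots,\pi_N),\qquad\bp^*=(p,p^3,p^4,\ldots,p^N).
\]
Expand a product of traces as a sum over tuples of closed walks, and group the tuples by which vertices coincide. A group with $m$ distinct vertices has $n(n-1)\cdots(n-m+1)$ members. They share one expectation, which is zero or a power of $p$. Hence every mixed moment of $\bp$ is a fixed polynomial in $1/n$. In particular, $\E\bp=\bp^*+O(1/n)$, and up to errors $O(n^{-2})$,
\begin{equation}\label{eq:means}
\E\pi_2=p-\frac pn,\qquad\E\pi_3=p^3-\frac{3p^3}n,\qquad\E\pi_4=p^4+\frac{2p^2-6p^4}n.
\end{equation}
Changing one edge changes $\pi_k$ by at most $2k/n^2$. McDiarmid's inequality therefore gives, for each fixed $m$,
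\begin{equation}\label{eq:conc}
\E\norm{\bp-\bp^*}^m=O(n^{-m}).
\end{equation}
On rigid graphs, $\alpha^4=\pi_4+O(1/n)$ and $b_k=\pi_k-\alpha^k$. It follows that
\begin{equation}\label{eq:second}
\E'\big(|\alpha-p|+|b_2-v|+|b_3|+|b_4|\big)^2=O(n^{-2}).
\end{equation}

\subsection{Existence of the Expansion}

The map $(\alpha,b_2,\ldots,b_{2r+2})\mapsto\psi_{2r}\in\cE$ is of class $C^{r+1}$ on the set where $b_2>0$. Indeed, $(y,b)\mapsto g_b^{(m)}(\cdot-y)$ is smooth into $\cE$, and the norms of its derivatives do not depend on $y$. Each derivative in $\alpha$ brings one factor of $Y$, and $\E|Y|^{r+1}<\infty$.

On rigid graphs, \eqref{eq:bk} gives $\bp\to\bp^*$ and $b_N=O(n^{-r-1})$. Hence
\[
\alpha=\pi_N^{1/N}+O(n^{-r-1}),\qquad b_k=\pi_k-\pi_N^{k/N}+O(n^{-r-1}).
\]
So $\psi_{2r}=\Theta(\bp)+O(n^{-r-1})$ in $\cE$, where $\Theta$ is a $C^{r+1}$ map defined near $\bp^*$. The map $\Theta$ does not depend on $n$, and $\Theta(\bp^*)=f$.

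Let $\Theta_r$ be the Taylor polynomial of $\Theta$ of degree $r$ at $\bp^*$. By \eqref{eq:conc}, Lemma \ref{lem:rigid} and the boundedness of $\bp$,
\[
\E'\psi_{2r}=\E\,\Theta_r(\bp)+O(n^{-r-1})\quad\text{in }\cE.
\]
The expectation on the right is a fixed polynomial in $1/n$ with coefficients in $\cE$, and its constant term is $f$. Truncating it at degree $r$ and using \eqref{eq:avg} proves the expansion.

\subsection{The First Correction}

The coefficients of an asymptotic expansion are unique, so we may take $r=1$. Linearizing $\psi_2$ at $(\alpha,b_2,b_3,b_4)=(p,v,0,0)$ gives
\[
\psi_2=f-(\alpha-p)\E\big[Yg_v'(\,\cdot-pY)\big]+\frac{\sigma^2(b_2-v)}2f''-\frac{\kappa_3b_3}6f'''+\frac{\kappa_4b_4}{24}f^{(4)}+\cdots.
\]
By \eqref{eq:second}, the remainder contributes $O(n^{-2})$ to $\E'\psi_2$. For the same reason,
\[
\E\pi_k=p^k+kp^{k-1}\E'(\alpha-p)+\E'b_k+O(n^{-2})\qquad(k=2,3,4).
\]
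Now $nb_4\to2v^2$ by \eqref{eq:size}. Using \eqref{eq:means} first for $k=4$ and then for $k=2,3$, we obtain
\[
n\E'(\alpha-p)\to1-2p,\qquad n\E'(b_2-v)\to-p(3-4p),\qquad n\E'b_3\to-3pv.
\]
The first limit agrees with the classical result of F\"uredi and Koml\'os \cite{FK}. Substituting these limits gives \eqref{eq:f1}. \qed

\begin{remark}
For odd $k\geq3$, the trace of $A^k$ is asymptotic to $(pn)^k$ on rigid graphs. The estimate $\tr A^k=o(n^{1+k/2})$ in \cite[Lem.~4.1]{CW} therefore holds only after $\lambda_1$ is removed. This does not affect the theorems of \cite{CW}, because the relevant odd cumulants vanish there.
\end{remark}

\section{Proof of Theorems \ref{thm:sharp} and \ref{thm:singular}}\label{sec:rest}

\subsection{Proof of Theorem \ref{thm:sharp}}

(a) Let $\varphi_X$ be the characteristic function of $X$. Since $\E(X_1-X_2)^2=\infty$, Fatou's lemma gives $(1-|\varphi_X(y)|^2)/y^2\to\infty$ as $y\to0$. On rigid graphs, $\max_{j\geq2}|a_j|/n\to0$ and $b_2\to v$. So for each $t\neq0$,
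\[
\big|\E_\Omega e^{itW_n(\ba)}\big|^2\leq\exp\Big(-\sum_{j\geq2}\big(1-|\varphi_X(ta_j/n)|^2\big)\Big)\to0.
\]
Thus the characteristic function of $W_n(\ba)-c_n$ tends to zero at every $t\neq0$. This rules out a convergent subsequence.

(b) If $\E X^4<\infty$, apply Theorem \ref{thm:main} with $r=1$ to half-lines. The limit is positive because \eqref{eq:f1} gives $\int x^2f_1(x)\,dx=-p\sigma^2\neq0$.

Suppose $\E X^4=\infty$. We use a Fourier test in the spirit of Ibragimov \cite{Ibragimov}. Write
\[
\varphi(y)=1-\sigma^2y^2/2+h_1(y)+ih_2(y),
\]
where $h_1(y)=\E[\cos(yY)-1+y^2Y^2/2]$ and $h_2(y)=\E\sin(yY)$. Then $0\leq h_1(y)\leq\sigma^2y^2/2$, and Fatou's lemma gives $h_1(y)/y^4\to\infty$ as $y\to0$. The function $h_2$ is odd, and $|h_2'(y)|\leq\sigma^2|y|$.

Choose $t_0>0$ so that $\varphi$ has no zero in $[0,2t_0]$, and let $t\in[t_0,2t_0]$. For a rigid graph, put $H_m=\sum_{j\geq2}h_m(t\lambda_j/n)$ for $m=1,2$. By \eqref{eq:size}, $H_1$ is bounded and $nH_1\to\infty$, uniformly in $t$ and the graph. By \eqref{eq:rigid}, $\lambda_j+\lambda_{n+2-j}=O(1)$. Pairing these terms gives $H_2=O(n^{-1/2})$.

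The Fourier transform of $f$ is $\widehat f(t)=\varphi(pt)e^{-v\sigma^2t^2/2}$. Since $\log\varphi(y)=\varphi(y)-1+O(y^4)$,
\[
\frac{\E_\Omega e^{itW_n(\bl)}}{\widehat f(t)}=\frac{\varphi(\alpha t)}{\varphi(pt)}\exp\Big(-\frac{\sigma^2(b_2-v)t^2}2+H_1+iH_2+O(1/n)\Big).
\]
The real part is at least $1+H_1-C(|\alpha-p|+|b_2-v|+1/n)$. Averaging over $G$ and using \eqref{eq:second}, which does not involve $X$, we find
\begin{equation}\label{eq:diverge}
n\Big(\operatorname{Re}\frac{\E e^{itW_n(\bl)}}{\widehat f(t)}-1\Big)\to\infty\quad\text{uniformly for }t\in[t_0,2t_0].
\end{equation}
Let $\varrho$ be a smooth probability density supported in $(t_0,2t_0)$, and define $\Xi(x)=\int e^{itx}\varrho(t)/\widehat f(t)\,dt$. Since $\varrho/\widehat f$ is $C^2$ with compact support, $\Xi'$ is integrable. Integration by parts gives
\[
\Big|\int\varrho(t)\Big(\frac{\E e^{itW_n(\bl)}}{\widehat f(t)}-1\Big)dt\Big|=\Big|\E\,\Xi(W_n(\bl))-\int\Xi f\Big|\leq d_n\int|\Xi'|.
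\]
Now \eqref{eq:diverge} forces $nd_n\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:singular}}

We need a second term in the known asymptotics of the graph energy $\sum_js_j$ \cite{Du}. On rigid graphs, \eqref{eq:rigid} and the symmetry $\gamma_{n+2-j}=-\gamma_j$ give
\[
\sum_{j\geq2}|\lambda_j|=\sum_{j\geq2}|\sqrt{vn}\,\gamma_j-p|+O(L\sqrt n)=\sum_{j\geq2}\max\{\sqrt{vn}\,|\gamma_j|,p\}+O(L\sqrt n).
\]
Only $O(\sqrt n)$ indices satisfy $\sqrt{vn}\,|\gamma_j|<p$, and $\sum_{j\geq2}|\gamma_j|=m_1n+O(1)$. Adding $\lambda_1=pn+O(\sqrt n)$, we obtain
\[
W_n(\bs)-\frac{8\mu}{3\pi}\sqrt{vn}=\frac1n\sum_{j=1}^ns_jY_j+p\mu+O(Ln^{-1/2}),
\]
where the error term depends only on the graph. Apply Theorem \ref{thm:quenched} with $r=0$ to the correspondingly translated interval. On rigid graphs $\psi_0\to f$ in $\cE$, and translates of $f$ vary continuously in $\cE$. Since $pX+N_p$ has density $f(\cdot-p\mu)$, averaging over $G$ proves the first claim.

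For the second claim, use Theorem \ref{thm:quenched} with $r=1$, for which $\psi_1=\psi_0-\kappa_3b_3\psi_0'''/6$. The quantities $\alpha$ and $b_2$ are the same for $\bs$ as for $\bl$, so \eqref{eq:second} gives $\E'\norm{\psi_0-f}_{\cE}=O(1/n)$. On rigid graphs, $\psi_0'''\to f'''$ in $\cE$, and $\sqrt n\,b_3\to64v^{3/2}/(15\pi)$ by \eqref{eq:size}. Averaging over $G$ completes the proof. \qed

\section{Closing Remarks and Open Questions}\label{sec:closing}

The exponent $2^k$ in \eqref{eq:box} prevents our method from reaching exponentially large frequencies. Some lower bound on $|I|$ is necessary, since for random signs the conditional law of $W_n(\bl)$ has at most $2^n$ atoms.

\begin{problem}
Does Theorem \ref{thm:quenched} remain true for intervals of length $e^{-cn}$?
\end{problem}

Theorem \ref{thm:quenched} gives expansions of every order for singular values, but their coefficients depend on the graph. To average them beyond the order reached in Theorem \ref{thm:singular}, one must expand the moments of statistics such as $\sum_j|\lambda_j|^3$, which are not traces of polynomials.

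\begin{problem}
For centered $X$ with all moments finite, does the law of $W_n(\bs)$ have an expansion to all orders in powers of $n^{-1/2}$ with deterministic coefficients?
\end{problem}

We have kept $p$ fixed throughout, and we have not treated the Laplacian weights proposed in \cite[Problem~8.1]{CW}.

\end{document}
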